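# Ad Auctions with Targeting Information: Beyond the 1 − 1/e Revenue Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** A publisher that privately observes the audience segment of an impression can sell it by combining single-advertiser menus, each optimal under an ex-ante cap on allocation. Tunuguntla, Mela, and Pratt build the Information-Bundling Position Auction (IBPA) in this way and state that it earns $1-1/e\approx0.632$ of the optimal Bayesian revenue. We beat this factor. With one cap for each slot and segment, lotteries over such menus earn at least $0.65$ of the optimum, for all slot effects and all priors that have finite means and are independent across advertisers. Splitting each segment into $K$ payoff-irrelevant copies raises the guarantee to $1-O(\log K/K)$.

We also analyze IBPA itself on instances that are symmetric across segments, where it can always be implemented. With one slot, its worst-case ratio lies between $0.65$ and $0.69$. With $S$ slots and arbitrary slot effects, the ratio is $\Theta(1/\log S)$. The guarantee as originally stated is therefore false, and any constant guarantee for general position auctions requires changing the mechanism.

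**Keywords:** Position Auctions, Bundling, Marginal Revenue, Correlation Gap, Mechanism Design

## 1 Introduction

The value of a digital ad depends on who sees it, and the publisher usually knows more about the viewer than the advertisers do. If the publisher keeps this information to itself and collects a bid for every audience segment, it can price segments in bundles. It then faces a multidimensional auction problem.

Tunuguntla, Mela, and Pratt (2026), henceforth TMP, treat this problem one advertiser at a time. They compute the revenue obtainable from each advertiser under a cap on its overall probability of allocation, and they assign slots by marginal revenue. Their main approximation result (Theorem 5) states that the resulting auction, IBPA, earns at least $1-1/e$ of the optimal revenue.

The factor $1-1/e$ comes from a benchmark in which supply constraints hold only in expectation. No mechanism can guarantee more against that benchmark. We ask whether the same kind of menus can guarantee more against the optimal auction itself, and we obtain four results. All assume independent advertisers with finite mean values.

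First, we introduce IBPA⁺, which has a separate cap for each slot and segment. It is feasible, Bayesian incentive compatible, and individually rational, and it earns at least $0.65$ of the optimum. Slot effects and dependence across segments are unrestricted. Its menus can be found with polynomially many calls to single-advertiser solvers.

Second, the unmodified IBPA also earns $0.65$ on segment-symmetric instances with one slot, with equal slots, or with geometric slot effects and at least as many slots as advertisers. Already for one slot, $0.65$ cannot be replaced by $0.69$.

Third, some modification is necessary in general. IBPA cannot be implemented on some asymmetric instances, and on segment-symmetric instances with $S$ slots its worst-case ratio is $\Theta(1/\log S)$.

Finally, IBPA⁺ approaches the full optimum when the publisher subdivides segments at random. The rate does not depend on the priors or on the size of the market.

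We next review related work and give the intuition. We then define the mechanism and state the results. Proofs are in the Web Appendix.

## 2 Background and Related Literature

### 2.1 The Marginal Revenue Framework

Bulow and Roberts (1989) read the auction of Myerson (1981) as marginal-revenue maximization. Alaei et al. (2013) extend this view to multidimensional agents. They prove a $1-1/e$ guarantee for matroid constraints, using the correlation gap of Yan (2011), and a guarantee logarithmic in the number of agents for downward-closed constraints.

Item-by-item ex-ante caps are due to Alaei (2014). Rounding them by contention resolution (Chekuri, Vondrák, and Zenklusen 2014; Bhawalkar et al. 2024) again gives $1-1/e$ in our setting. To our knowledge, this was the best guarantee for arbitrary priors from menus optimized under such caps.

### 2.2 Exactly Optimal Auctions

When type spaces are finite and listed explicitly, optimal auctions can be computed in time polynomial in the number of types (Alaei et al. 2012; Cai, Daskalakis, and Weinberg 2012). Yin (2026) constructs the optimal auction for independent uniform values. These approaches constrain the whole interim allocation rule, using conditions of the kind found by Border (1991) and Che, Kim, and Mierendorff (2013). Our single-advertiser problems, like TMP's, constrain only mean allocations.

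### 2.3 Discounts and Returns in Bundle Pricing

Our upper bound on optimal revenue combines three known ideas. Madarász and Prat (2017) discount a menu toward cost. Chawla, Teng, and Tzamos (2019, Lemma 3.1) use the envelope theorem to convert the utility gained from scaling prices into revenue. Ma and Simchi-Levi (2015) let a buyer return parts of a bundle for a refund. What is new is their use to tighten the ex-ante benchmark.

Our hard instances use types on many scales, as in Hart and Nisan (2019). We bound their revenue with flows, as in Cai, Devanur, and Weinberg (2016).

## 3 Numerical Examples and Intuition

### 3.1 One Cap for All Segments

Take one slot, two equally likely segments, and two advertisers. Both value the first segment at $1$ and the second at $0$. Under a cap $q$ on overall allocation, each yields revenue $\min(q,1/2)$. IBPA gives each a marginal revenue of $1$ with probability $1/2$, so it promises revenue $3/4$.

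Total surplus is only $1/2$, so the promised allocations cannot be implemented. A cap on the average does not control demand in the segment that both advertisers want.

### 3.2 One Cap for All Slots

Take one segment, $N^2$ advertisers, and $N^2$ slots with effects $(1,1/N,\dots,1/N)$. Each value is $1$ with probability $1/N$ and $0$ otherwise. TMP's ex-ante relaxation allows every advertiser a top-slot-equivalent allocation of $1/N$, and so has value $N$. No mechanism earns more than $2$.

The comparison with this relaxation in TMP's proof therefore fails for unequal slots. Theorem 4 shows that the conclusion fails as well.

### 3.3 Where the Gain Comes From

Suppose many small advertisers compete for one slot, with aggregate revenue $\min(s,1)$ at total expected allocation $s$. Marginal-revenue allocation earns about $1-1/e$, while the ex-ante benchmark is $1$.

A posted price is one of the available menus, so on average at most $1/\rho$ advertisers have value $\rho$ or more. If segments are symmetric, the expected highest value, truncated at $1$, is then at most about $\int_0^1(1-e^{-1/\rho})\,d\rho\approx0.85$. An auction that sells almost every impression must often sell to an advertiser who values it little. The publisher could buy such impressions back cheaply, and this would raise the revenue curve. The proof makes this informal argument quantitative.

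## 4 Problem Setup and Proposed Mechanism

### 4.1 Model

We use TMP's model. There are $A$ advertisers and $S$ slots with effects $1=\alpha_1\ge\dots\ge\alpha_S\ge\alpha_{S+1}=0$. Segment $t\in[T]$ occurs with probability $p_t>0$ and is seen only by the publisher.

We absorb the segment and advertiser click effects into the values, so slot $s$ in segment $t$ is worth $\alpha_sv_{at}$ to advertiser $a$. The private vectors $v_a\in\mathbb R_+^T$ are independent across advertisers and have finite means. Their coordinates may be arbitrarily dependent.

A feasible mechanism gives each slot to at most one advertiser and each advertiser at most one slot. Let $\mathrm{Rev}^{\rm OPT}$ be the supremum of revenue over feasible mechanisms that are Bayesian incentive compatible (BIC) and interim individually rational (BIR).

An instance is *segment-symmetric* if segments are equally likely and some transitive group of permutations of the segments preserves every advertiser's prior. TMP's running example with i.i.d. uniform values is of this kind. Advertisers need not be identical.

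### 4.2 Single Advertiser Revenue Curves

Let $\Delta_k=\alpha_k-\alpha_{k+1}$. Receiving slot $s$ amounts to receiving the layers $k\ge s$. Call a pair $j=(k,t)$ with $\Delta_k>0$ a *good*. It has weight $w_j=\Delta_kp_t$, supply $k_j=k$, and value $v_{aj}=v_{at}$. The weights sum to one. Write $J$ for the set of goods and $\langle y,z\rangle=\sum_jw_jy_jz_j$.

A *menu* is an incentive compatible and individually rational single-advertiser mechanism, with allocation $x(v)\in[0,1]^J$, payment $m(v)$, and utility $u(v)=\langle v,x(v)\rangle-m(v)$. Raising all payments by $u(0)$, we may assume $u(0)=0$. The menu's *load* is $\mathbb E\,x(v_a)$. For caps $q\in[0,1]^J$ and costs $\lambda\in\mathbb R_+^J$, define
$$
\Phi_a(q)=\max\{\mathbb E\,m:\ \mathbb E\,x\le q\},\qquad
\Pi_a(\lambda)=\max\ \mathbb E[m-\langle\lambda,x\rangle].
$$
Both maxima range over menus and are attained (Web Appendix A). The second problem is the Lagrangian form of the first. A scalar $\lambda$ stands for a constant vector. TMP's revenue curve is the pooled version
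$$
\bar\Phi_a(q)=\max\{\Phi_a(q'):\langle q',\mathbf 1\rangle\le q\},\qquad q\in[0,1].
$$

For $r\in[0,1]^A$, let $g_k(r)=\mathbb E\min(k,\sum_aB_a)$, where the $B_a$ are independent Bernoulli variables with means $r_a$.

A *curve* is a continuous, concave, nondecreasing function on $[0,1]$ that vanishes at $0$. Given curves $C_a$ and independent uniform quantiles $U_a$, let $\mathrm{MR}_k(C)$ be the expected sum of the $k$ largest marginal revenues $C_a'(U_a)$. With $n_a(z)=\Pr[C_a'(U_a)>z]$,
$$
\mathrm{MR}_k(C)=\int_0^\infty g_k\big(n_1(z),\dots,n_A(z)\big)\,dz. \tag{1}
$$

IBPA ranks advertisers by $\bar\Phi_a'(U_a)$. Let $\omega_a(q)$ be the expected slot effect that $a$ receives when $U_a=q$. Advertiser $a$ is to face the mixture, with weights $-d\omega_a(q)$, of menus attaining $\bar\Phi_a(q)$. Whenever these mixtures can be implemented, the revenue is
$$
\mathrm{Rev}^{\rm IBPA}=\sum_k\Delta_k\,\mathrm{MR}_k(\bar\Phi).
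$$

### 4.3 The Mechanism IBPA⁺

For each advertiser, the publisher chooses a finitely supported lottery $\mu_a$ over cap vectors. The lotteries are *admissible* if
$$
\sum_a\mathbb E_{q\sim\mu_a}\min(r_a,q_j)\le g_{k_j}(r)\qquad\text{for all }j\in J,\ r\in[0,1]^A. \tag{2}
$$
The cap $q_j$ plays the role of a critical quantile. Condition (2) is Border's condition for scalar bidders who win good $j$ when their quantile falls below their cap.

Advertiser $a$ faces the $\mu_a$-mixture of menus attaining $\Phi_a(q)$, so revenue is $\sum_a\mathbb E_{\mu_a}\Phi_a(q)$. Let $\mathrm{Rev}^{\rm IBPA^+}$ be its supremum over admissible lotteries. As in IBPA, the priors enter this choice only through the single-advertiser revenue functions.

## 5 Theoretical Analysis

### 5.1 Incentive Compatibility and Feasibility

**Proposition 1.** *For any admissible lotteries, the mixtures of IBPA⁺ are implemented by a feasible, BIC, and BIR position auction. The same holds for IBPA on segment-symmetric instances, when its optimal menus are chosen symmetrically.*

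*Proof.* See Web Appendix A. ∎

### 5.2 Revenue Approximation

**Theorem 2.** *Let the valuation vectors be independent across advertisers, with finite means and arbitrary dependence across segments. For any slot effects, there are admissible lotteries with revenue at least $0.65\,\mathrm{Rev}^{\rm OPT}$. In particular,*
$$
\mathrm{Rev}^{\rm IBPA^+}\ge0.65\,\mathrm{Rev}^{\rm OPT}.
$$
*Such lotteries can be found with $\mathrm{poly}(A,S,T)$ operations on real numbers and calls to two solvers. One returns a menu attaining $\Pi_a(\lambda)$, with its revenue and load. The other returns an optimal posted price for one advertiser and segment at a given unit cost, with its sale probability.*

*Proof.* See Web Appendix B. ∎

The proof has three steps. We first bound optimal revenue by single-advertiser profits plus truncated welfare. The welfare term respects supply ex post, which the ex-ante relaxation does not. We then average this bound with the ex-ante bound and compare the result with marginal revenue, one good at a time. Finally, multiplicative weights turns this comparison into admissible lotteries.

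### 5.3 The Guarantee of the Original IBPA

The first two steps also apply to the pooled curves.

**Theorem 3.** *(a) Consider a segment-symmetric instance. Suppose that all slot effects equal one, as when $S=1$, or that $S\ge A$ and $\alpha_s=\varrho^{s-1}$ for some $\varrho\in(0,1)$. Then $\mathrm{Rev}^{\rm IBPA}\ge0.65\,\mathrm{Rev}^{\rm OPT}$.*

*(b) There is a segment-symmetric instance with one slot and i.i.d. advertisers in which $\mathrm{Rev}^{\rm IBPA}<0.69\,\mathrm{Rev}^{\rm OPT}$.*

For general slot effects no constant is possible.

**Theorem 4.** *Every segment-symmetric instance satisfies $\mathrm{Rev}^{\rm IBPA}\ge\mathrm{Rev}^{\rm OPT}/(8+2\ln S)$. Conversely, for every integer $N\ge4$ and every $S>2^NN(N+1)$, some segment-symmetric instance with $S$ slots has*
$$
0<\mathrm{Rev}^{\rm IBPA}\le\frac{12}{N}\,\mathrm{Rev}^{\rm OPT}.
$$

*Proofs.* See Web Appendix B. ∎

In the second part of Theorem 4, a good auction bundles the top slot in one rare segment with low slots in many others. A single cap on the average allocation cannot express this pattern.

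### 5.4 Revenue and Information Granularity

The publisher can split every segment into $K$ equally likely copies with identical values by rolling a die. This changes neither $\mathrm{Rev}^{\rm OPT}$ nor the pooled curves, but it gives IBPA⁺ more caps.

**Theorem 5.** *Under the assumptions of Theorem 2, after every segment is split into $K$ copies,*
$$
\mathrm{Rev}^{\rm IBPA^+}\ge\frac{K}{K+1+\ln(K+1)}\,\mathrm{Rev}^{\rm OPT}.
$$

*Proof.* See Web Appendix B. ∎

The caps on the copies act as a $K$-step version of the interim constraints of Alaei et al. (2012, 2013).

## 6 Discussion & Conclusion

Menus optimized under ex-ante caps can guarantee more than $1-1/e$ of optimal revenue. One cap per slot and segment gives $0.65$, and subdividing segments brings the guarantee arbitrarily close to one. A single pooled cap also gives $0.65$ in segment-symmetric display advertising, but it can lose a logarithmic factor with unequal slots.

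We have not determined the best constant for IBPA⁺, or the exact single-slot ratio of IBPA within $[0.65,0.69]$. The algorithm in Theorem 2 has large constants and takes the single-advertiser solvers as given. It computes the lotteries, while the online rule in Proposition 1 comes from an existence argument. A fast online rule for general priors is a natural next step.

---

# Web Appendix

## A Attainment and Implementation

**The maxima are attained.** Take any sequence of menus. Their utilities are uniformly Lipschitz and vanish at $0$. Along a subsequence, they converge pointwise to some $u$, and the allocations converge weak\* in $L^\infty$ of the prior to some $x$.

The inequalities $u(v')\ge u(v)+\langle v'-v,x(v)\rangle$ pass to the limit for almost every $v$ and all rational $v'$, hence for all $v'$. On the remaining null set, let $x(v)$ be a limit point of the allocations at $v$. Then $x$ and $m=\langle v,x\rangle-u$ form a menu. Loads and revenues converge to those of this menu because values are integrable.

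Thus the maxima are attained and $\bar\Phi_a$ is upper semicontinuous. It is also nondecreasing, zero at $0$, and concave by mixing menus, so it is a curve.

**Proof of Proposition 1.** Fix a segment. We first prove the version of Border's theorem that we need. Suppose functions $\chi_a(v_a)\in[0,1]$ satisfy
$$
\sum_a\mathbb E[\chi_a\mathbf 1_{E_a}]\le\sum_k\Delta_k\,g_k(\Pr E_1,\dots,\Pr E_A) \tag{3}
$$
for all sets of types $E_a$. We claim that some feasible rule gives every report $v_a$ the expected slot effect $\chi_a(v_a)$.

The interim rules of feasible allocations form a convex, weak\* compact set. For integrable scores $\phi_a(v_a)$, the maximum of $\sum_a\mathbb E[\phi_a\chi_a']$ over rules $\chi'$ in this set is attained by sorting the positive scores. It equals
$$
\int_0^\infty\sum_k\Delta_kg_k\big((\Pr[\phi_a>z])_a\big)\,dz.
$$
By (3) with $E_a=\{\phi_a>z\}$, this is at least $\sum_a\mathbb E[\phi_a\chi_a]$. The separation theorem now shows that $\chi$ is implementable outside null sets of types.

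If exactly one report lies in its null set, give that advertiser the top slot with probability $\chi_a$ and allocate nothing else. If several do, allocate nothing. This proves the claim.

For IBPA⁺, let $\bar x_a$ be the allocation of the mixture and put $\chi_a=\sum_k\Delta_k\bar x_{a,(k,t)}$. Since $\mathbb E[\bar x_{aj}\mathbf 1_E]\le\mathbb E_{\mu_a}\min(\Pr E,q_j)$, condition (2) implies (3).

For IBPA, average each optimal menu over the symmetry group. The menu for cap $q$ then has expected slot effect at most $q$ in every segment. With $r_a=\Pr E_a$,
$$
\mathbb E[\chi_a\mathbf 1_{E_a}]\le\int\min(r_a,q)\,(-d\omega_a(q))=\int_0^{r_a}\omega_a(q)\,dq.
$$
The sum over $a$ is the expected total slot effect of the advertisers with $U_a\le r_a$, so (3) holds.

In both cases, charge the payment of the mixture. Each advertiser faces a fixed mixture of menus, which gives BIC and BIR. ∎

## B Proofs of the Revenue Bounds

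We use two standard facts about convex order. A Bernoulli variable is dominated by the Poisson variable with the same mean, and the average of $k$ i.i.d. variables decreases with $k$. With $y=\sum_ar_a/k$, they give
$$
g_k(r)\ge k(1-e^{-y})\quad(k\ge1),\qquad g_k(r)\ge k\big(1-(1+y)e^{-2y}\big)\quad(k\ge2). \tag{4}
$$
We also use the exponential integral $E_1(y)=\int_y^\infty e^{-z}\,dz/z$, with the tabulated values $E_1(0.5)=0.55977\ldots$, $E_1(0.8)=0.31059\ldots$, and $E_1(1.2)=0.15840\ldots$

### B.1 An Upper Bound on Optimal Revenue

**Lemma 6.** *Let $(x,m)$ be a menu for advertiser $a$. For cost vectors $\lambda^1,\lambda^2$, put $\tau=0.6\lambda^1+0.24\lambda^2$. Then*
$$
0.84\,\mathbb E\,m\le0.92\,\Pi_a(\lambda^1)+0.92\,\Pi_a(\lambda^2)+\mathbb E\langle\min(v,\tau),x(v)\rangle,
$$
*where the minimum is coordinatewise.*

*Proof.* Let $P:[0,1]^J\to[0,\infty]$ be a lower semicontinuous price function with $P(0)=0$, and put $\mathcal U(P)=\mathbb E\max_y\{\langle v,y\rangle-P(y)\}$. For a cost vector $\lambda$ and $\theta\in(0,1]$, let $P_\theta=\theta P+(1-\theta)\langle\lambda,\cdot\rangle$.

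The function $\theta\mapsto\mathcal U(P_\theta)$ is convex. If $y(v)$ is the choice under $P_\theta$, then $-\mathbb E[P(y)-\langle\lambda,y\rangle]$ is a subgradient at $\theta$. The profit from $P_\theta$ at cost $\lambda$ is $\theta\,\mathbb E[P(y)-\langle\lambda,y\rangle]$, and this is at most $\Pi_a(\lambda)$. Integrating over $\theta\in[0.4,1]$ gives
$$
\mathcal U(P_{0.4})-\mathcal U(P)\le\ln(2.5)\,\Pi_a(\lambda)\le0.92\,\Pi_a(\lambda). \tag{5}
$$

Now let $P(y)=\sup_{v\ge0}\{\langle v,y\rangle-u(v)\}$. This is a nondecreasing price function. By incentive compatibility, $P(x(v))=m(v)$ and $\mathcal U(P)=\mathbb E\,u$. Apply (5) with $\lambda^2$, and then apply it to the result with $\lambda^1$. The final price function is $0.16P+\langle\tau,\cdot\rangle$.

At these prices, type $v$ can choose $y_j=x_j(v)\mathbf 1\{v_j>\tau_j\}$. Since $P(y)\le m(v)$, its utility is at least
$$
\langle(v-\tau)^+,x(v)\rangle-0.16\,m(v)=u(v)+0.84\,m(v)-\langle\min(v,\tau),x(v)\rangle.
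$$
Taking expectations proves the lemma. ∎

A feasible BIC and BIR mechanism induces a menu for each advertiser, in which $x_{a,(k,t)}$ is the interim probability of one of the top $k$ slots in segment $t$. At most $k_j$ advertisers receive good $j$. Writing $G_{aj}(\rho)=\Pr[v_{aj}\ge\rho]$, we get
$$
\sum_a\mathbb E\,x_{aj}\le k_j,\qquad
\sum_a\mathbb E[x_{aj}\min(v_{aj},\tau_j)]\le W_j(\tau_j):=\int_0^{\tau_j}g_{k_j}\big((G_{aj}(\rho))_a\big)\,d\rho.
$$
Hence, for all cost vectors $\lambda^0,\lambda^1,\lambda^2$,
$$
\mathrm{Rev}^{\rm OPT}\le\sum_a\Pi_a(\lambda^0)+\sum_jw_jk_j\lambda_j^0, \tag{6}
$$
$$
0.84\,\mathrm{Rev}^{\rm OPT}\le0.92\sum_a\big[\Pi_a(\lambda^1)+\Pi_a(\lambda^2)\big]+\sum_jw_jW_j(\tau_j). \tag{7}
$$

### B.2 The Comparison for One Good

**Lemma 7.** *Let $h_a\ge0$, $H=\sum_ah_a$, and $Q=\sum_ah_a^2/H$, with $0/0=0$. For every $\tau\ge0$,*
$$
\int_0^\tau\Big[1-\prod_a(1-h_a/\rho)^+\Big]d\rho\le0.7\,\tau+0.16\,H+Q/2.
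$$

*Proof.* The cases $\tau=0$ and $H=0$ are trivial, and by scaling we may take $\tau=1$. For $y_a\ge0$,
$$
\prod_a(1-y_a)^+\ge e^{-\sum_ay_a}\Big(1-\sum_ay_a^2\Big). \tag{8}
$$
Indeed, $1-y\ge e^{-y}(1-y^2)$ on $[0,1]$, and the right side of (8) is negative if some $y_a>1$.

The integral is therefore at most $1-I(H)+Qe^{-H}$, where $I(H)=\int_0^1e^{-H/\rho}d\rho$. It remains to show that
$$
I(H)+0.16H+Q(1/2-e^{-H})\ge0.3.
$$
The function $I$ is convex, and its tangent at $\sigma$ is $e^{-\sigma}-E_1(\sigma)H$. If $H\ge\ln2$, the tangent at $1.2$ suffices.

If $H<\ln2$, use $Q\le H$ and the tangent at $0.5$. Concavity on $[0,2]$ also gives $He^{-H}\le0.1517+0.3033H$. The left side is then at least
$$
0.6065-0.5598H+0.66H-0.1517-0.3033H>0.3.\qquad∎
$$

Fix a supply $k$ and curves $C_1,\dots,C_A$. Let $n_a$ be as in (1), $n=\sum_an_a$, and $\lambda(s)=\inf\{z\ge0:n(z)\le s\}$. Put $\zeta=0.7$ if $k=1$ and $\zeta=k$ otherwise. Define
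$$
\lambda^0=\lambda(k),\quad\lambda^1=\lambda\Big(\frac{0.6\,\zeta}{0.92}\Big),\quad\lambda^2=\lambda\Big(\frac{0.24\,\zeta}{0.92}\Big),\quad\tau=0.6\lambda^1+0.24\lambda^2. \tag{9}
$$

**Lemma 8.** *Suppose $b_a\ge0$ and tail functions $G_a$ satisfy $\rho\,G_a(\rho)\le b_a+C_a(G_a(\rho))$ for all $\rho\ge0$. Put*
$$
\pi_a(\lambda)=b_a+\max_q\{C_a(q)-\lambda q\},\qquad W(\tau)=\int_0^\tau g_k\big((G_a(\rho))_a\big)\,d\rho,
$$
*and let $\pi=\sum_a\pi_a$ and $b=\sum_ab_a$. Then*
$$
0.4824\big[\pi(\lambda^0)+k\lambda^0\big]+0.2\big[0.92\,\pi(\lambda^1)+0.92\,\pi(\lambda^2)+W(\tau)\big]\le b+\mathrm{MR}_k(C). \tag{10}
$$

*Proof.* We have $\pi_a(\lambda)=b_a+\int_\lambda^\infty n_a\,dz$. Thus, for $0\le\ell\le\lambda(s)$,
$$
\pi(\lambda(s))+s(\lambda(s)-\ell)=b+\int_\ell^\infty\min(n,s)\,dz. \tag{11}
$$

*Case $k\ge2$.* Use $W(\tau)\le k\tau$ and (11) with $\ell=0$. The left side of (10) is at most $0.8504\,b+\int_0^\infty kf(n/k)\,dz$, where
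$$
f(y)=0.4824\min(y,1)+0.2\big[\min(0.92y,0.6)+\min(0.92y,0.24)\big].
$$
At its breakpoints $6/23$, $15/23$, and $1$, the function $f$ is below $0.222$, $0.483$, and $0.651$. At the same points, the concave increasing function $1-(1+y)e^{-2y}$ exceeds $0.251$, $0.551$, and $0.729$. Both vanish at $0$, so the second dominates $f$. Now (4) and (1) give (10).

*Case $k=1$.* Let $\ell=\lambda(2)$ and $h_a=\pi_a(\ell)$. The hypothesis gives $G_a(\ell+\rho)\le h_a/\rho$. Also $\tau\le\ell+\tau'$, where $\tau'=0.6(\lambda^1-\ell)+0.24(\lambda^2-\ell)\ge0$. By Lemma 7,
$$
W(\tau)\le\ell+0.42(\lambda^1-\ell)+0.168(\lambda^2-\ell)+0.16H+Q/2.
$$

Here $H=b+\int_\ell^\infty n\,dz$. Put $\nu=\sum_an_a^2/n\in[0,n]$. Cauchy–Schwarz gives $h_a^2\le H\big(b_a^2/b+\int_\ell^\infty n_a^2/n\,dz\big)$, and hence $Q\le b+\int_\ell^\infty\nu\,dz$. By (11), the left side of (10) is at most
$$
0.9824\,b+0.6824\,\ell+\int_\ell^\infty F(n,\nu)\,dz,
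$$
where
$$
F(n,\nu)=0.4824\min(n,1)+0.2\big[\min(0.92n,0.42)+\min(0.92n,0.168)+0.16n+\nu/2\big].
$$

Since $\ln(1-y)\le-y-y^2/2$, the integrand of (1) is at least $1-e^{-n-n\nu/2}$. For $z<\ell$ we have $n>2$, so it exceeds $0.6824$. It remains to prove
$$
F(n,\nu)\le1-e^{-n-n\nu/2}\qquad(0\le\nu\le n\le2).
$$

The left side is affine in $\nu$ and the right side is concave, so it suffices to treat $\nu=0$ and $\nu=n$. In both cases the left side is piecewise linear in $n$, the right side is concave, and both vanish at $0$. The table checks the breakpoints and the right endpoint. Values of $F$ are rounded up and the others are rounded down.

| $n$ | $F(n,0)$ | $1-e^{-n}$ | $F(n,n)$ | $1-e^{-n-n^2/2}$ |
|---|---|---|---|---|
| $21/115$ | 0.1612 | 0.1669 | 0.1794 | 0.1806 |
| $21/46$ | 0.3525 | 0.3665 | 0.3981 | 0.4292 |
| $1$ | 0.6320 | 0.6321 | 0.7320 | 0.7768 |
| $2$ | 0.6640 | 0.8646 | 0.8640 | 0.9816 |

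This proves (10). ∎

### B.3 Proof of Theorem 2

**Responding to given curves.** Let $C_{aj}$ be piecewise linear curves, one for each advertiser and good. We find menus with revenues $R_a$ and loads $q_a$ such that
$$
\sum_a\Big[R_a-\sum_jw_jC_{aj}(q_{aj})\Big]+\sum_jw_j\mathrm{MR}_{k_j}(C_{\cdot j})\ge0.6504\,\mathrm{Rev}^{\rm OPT}. \tag{12}
$$

Define $\lambda^0_j,\lambda^1_j,\lambda^2_j$ by (9) for each good, and consider four menus for advertiser $a$. Three of them attain $\Pi_a(\lambda^0)$, $\Pi_a(\lambda^1)$, and $\Pi_a(\lambda^2)$. The fourth sells each good separately at a price attaining
$$
d_{aj}=\max_{\rho\in[0,\infty]}\big\{\rho\,G_{aj}(\rho)-C_{aj}(G_{aj}(\rho))\big\}\ge0,
$$
where $\rho=\infty$ means no sale. Since $C_{aj}$ is a minimum of finitely many affine functions, finding this price takes one posted-price problem per piece.

Choose the menu with the largest bracket in (12), and call that bracket $b_a$. The fourth menu shows that $b_a\ge\langle d_a,\mathbf 1\rangle$. Put $b_{aj}=d_{aj}+b_a-\langle d_a,\mathbf 1\rangle$. Then $b_{aj}\ge d_{aj}$, so Lemma 8 applies to each good. Also $\sum_jw_jb_{aj}=b_a$.

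If $q$ is the load of the menu attaining $\Pi_a(\lambda^i)$, then
$$
\Pi_a(\lambda^i)\le b_a+\sum_jw_j\big[C_{aj}(q_j)-\lambda^i_jq_j\big]\le\sum_jw_j\pi_{aj}(\lambda^i_j).
$$
Add $0.4824$ times (6) to $0.2$ times (7), substitute this bound, and apply (10) to each good. The result is (12).

**Building the lotteries.** Let $\varepsilon=10^{-4}$, $L=\lceil2A/\varepsilon^2\rceil$, and $V=\sum_a\Pi_a(0)$. We may assume $V>0$. Serving a single advertiser is feasible, so $V\le A\,\mathrm{Rev}^{\rm OPT}$.

We use the exponential-weights guarantee (Cesa-Bianchi and Lugosi 2006, Theorem 2.2): with $M$ experts and gains in $[-1,1]$, the average regret after $\Theta$ rounds is at most $\sqrt{2\ln M/\Theta}$. Take one expert for each triple $(a,j,r)$ with $r\in\{1/L,\dots,1\}$, and one more whose gain is always zero. Polynomially many rounds make the regret at most $\varepsilon/(LA)$.

In each round, let $y_{ajr}$ be $LV$ times the probability of expert $(a,j,r)$. Define curves by
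$$
w_jC_{aj}(q)=\sum_ry_{ajr}\min(r,q),
$$
and choose menus satisfying (12).

Let $Y_{aj}(r)$ be the probability that $U_a\le r$ and that $a$ has one of the $k_j$ highest marginal revenues for good $j$, with ties broken by index. The usual recursion for sums of Bernoulli variables computes it in polynomial time. By construction,
$$
w_j\mathrm{MR}_{k_j}(C_{\cdot j})=\sum_{a,r}y_{ajr}Y_{aj}(r),\qquad\sum_aY_{aj}(r_a)\le g_{k_j}(r_1,\dots,r_A).
$$
Give expert $(a,j,r)$ the gain $D_{ajr}=\min(r,q_{aj})-Y_{aj}(r)$. Then (12) reads
$$
\sum_aR_a\ge0.6504\,\mathrm{Rev}^{\rm OPT}+\sum_{a,j,r}y_{ajr}D_{ajr}.
$$

Let $\bar R$ be the average of $\sum_aR_a$ over rounds, and let $\bar D\ge0$ be the largest average gain of an expert. The regret bound gives
$$
V\ge\bar R\ge(0.6504-\varepsilon)\,\mathrm{Rev}^{\rm OPT}+LV\bar D.
$$
Thus $\bar D\le1/L$ and $\bar R\ge0.6503\,\mathrm{Rev}^{\rm OPT}$.

Let $\mu_a$ be the empirical distribution of the loads $q_a$. Fix $j$ and $r\in[0,1]^A$, and write $g=g_{k_j}(r)$ and $s=\sum_ar_a$. Round each $r_a$ up to the grid. Since $g_{k_j}$ is 1-Lipschitz in each coordinate, the left side of (2) is at most $g+2A/L\le g+\varepsilon^2$. It is also at most $s$.

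We have $g\ge1-e^{-s}\ge s/(1+s)$. If $s\le\varepsilon$, then $s\le(1+\varepsilon)g$. Otherwise $g\ge\varepsilon/2$. In both cases the left side of (2) is at most $(1+2\varepsilon)g$.

Use $\mu_a$ with probability $1/(1+2\varepsilon)$ and zero caps otherwise. These lotteries are admissible. Since $\Phi_a(q_a)\ge R_a$, they earn at least $\bar R/1.0002\ge0.65\,\mathrm{Rev}^{\rm OPT}$. ∎

### B.4 Proof of Theorem 3

**Part (a).** By symmetry, advertiser $a$ has the same tail function $G_a$ in every segment. A uniform price shows that $\rho G_a(\rho)\le\bar\Phi_a(G_a(\rho))$. For scalar costs, $\Pi_a(\lambda)=\max_q\{\bar\Phi_a(q)-\lambda q\}$.

With equal slots, the only layer is $k=S$. Apply Lemma 8 with $C_a=\bar\Phi_a$ and $b_a=0$. Together with (6) and (7), it gives $0.6504\,\mathrm{Rev}^{\rm OPT}\le\mathrm{MR}_S(\bar\Phi)=\mathrm{Rev}^{\rm IBPA}$.

With geometric effects, put $h=1-\varrho$. Since $S\ge A$, summing a geometric series gives $\sum_k\Delta_kg_k(r)=g_1(hr)/h$. Also $\sum_kk\Delta_k\le1/h$. Apply Lemma 8 with $k=1$, $b_a=0$, curves $h\bar\Phi_a(\min(q/h,1))$, and tails $hG_a$. Its quantities $\pi$, $W$, and $\mathrm{MR}_1$ equal $h$ times $\sum_a\Pi_a$, $\sum_jw_jW_j$, and $\mathrm{Rev}^{\rm IBPA}$. Multiplying (6) and (7) by $h$ gives the same conclusion.

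**A bound along chains of types.** Consider disjoint classes of types $i=1,\dots,N$ with probabilities $f_i$. Put $F_i=\sum_{l\ge i}f_l$ and $F_{N+1}=0$. Let $V_i$ be a random type of class $i$, and couple each pair $(V_i,V_{i+1})$ in any way. At scalar cost $\lambda$, the profit of any menu from these classes is at most
$$
\sum_i\mathbb E\sum_tp_t\Big(F_iV_{it}-F_{i+1}\mathbb E[V_{i+1,t}\mid V_i]-\lambda f_i\Big)^+. \tag{13}
$$
Indeed, individual rationality and incentive compatibility give
$$
\sum_if_i\,\mathbb E\,u(V_i)\ge\sum_{i<N}F_{i+1}\mathbb E[u(V_{i+1})-u(V_i)]\ge\sum_{i<N}F_{i+1}\mathbb E\langle V_{i+1}-V_i,x(V_i)\rangle.
$$
Subtract this from $\sum_if_i\,\mathbb E\langle V_i-\lambda,x(V_i)\rangle$ and use $0\le x\le1$. The same argument allows conditioning on any variable that determines $V_i$.

**Part (b): the instance.** Let $N$ be large, $\eta=N^{-1/2}$, and $\sigma=0.8$. Asymptotic notation refers to $N\to\infty$. For $d,i\in[N]$, class $(d,i)$ has *size* $k_{di}=\exp(Nd+\eta i)$ and probability
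$$
f_{di}=1/k_{di}-1/k_{d,i+1}\quad(i<N),\qquad f_{dN}=1/k_{dN}.
$$
With the remaining probability, all values are zero.

A type in class $(d,i)$, with size $k=k_{di}$, has $i$ *spike* segments of value $\eta k$. It has $\lceil Nk_{dN}\rceil$ further segments, ranked $1,2,\dots$, and rank $l$ has value $\min(1,k/l)$. Its other values are zero. The spikes and ranks are placed uniformly at random among $T$ equally likely segments.

Put
$$
Z=\sum_{d,i}f_{di}k_{di}=N\big[(N-1)(1-e^{-\eta})+1\big]\sim N^{3/2}.
$$
Take $T>\lceil Nk_{NN}\rceil+N$ so large that the number of advertisers $A=\lfloor\sigma T/Z\rfloor$ is at least $N^3$.

**Revenue of IBPA.** To bound $\Pi_a(0)$, fix $d$ and apply (13) along $i$, so that $F_i=1/k_i$. For $i<N$, the numbers
$$
\delta_l=\min(1/k_i,1/l)-\min(1/k_{i+1},1/l)
$$
are nonnegative and nonincreasing in $l$. Their sum is at most the corresponding integral, which is $\ln(k_{i+1}/k_i)=\eta$.

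Given the placement of $V_i$, choose one rank at random, with rank $l$ having probability $\xi_l\ge\delta_l/\eta$. Turn its segment into a new spike and give that rank to a uniformly random unused segment. This produces a uniform placement for $V_{i+1}$.

In (13), the old spikes cancel. Rank $l$ contributes at most $(\delta_l+\xi_l/k_{i+1}-\xi_l\eta)^+/T\le\xi_le^{-N}/T$. The last class contributes at most $(N\eta+2+\ln N)/T$. Summing over $i$ and $d$,
$$
T\,\Pi_a(0)\le N(\sqrt N+3+\ln N)=(1+o(1))Z.
$$

To bound $\Pi_a(1)$, fix $i$ and apply (13) along $d$, coupling the types to have the same spike segments. Now $F_d\le(1+2e^{-N})f_d\le2f_d$, and $F_dk_d$ decreases in $d$. The spike terms telescope to at most $2\sqrt Nf_{1i}k_{1i}/T$. Only ranks $l<2k_d$ contribute, each at most $2e^{-N}f_d/T$. Therefore
$$
T\,\Pi_a(1)\le(2/\sqrt N+4e^{-N})Z=o(Z).
$$

The marginal revenues $\phi_a=\bar\Phi_a'(U_a)$ satisfy $\mathbb E(\phi_a-\lambda)^+=\Pi_a(\lambda)$ and
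$$
\max_a\phi_a\le\sum_a(\phi_a-1)^++1-\prod_a\big(1-\min(\phi_a,1)\big).
$$
Hence $\mathrm{Rev}^{\rm IBPA}\le A\Pi_a(1)+1-(1-\Pi_a(0))^A\le1-e^{-\sigma}+o(1)$.

**A better auction.** Each advertiser reports a class and a placement, or opts out. In the realized segment, a report of size $k$ receives an index:

- $0$ for a spike;
- a uniform draw from $[0,1]$ for a rank $l\le k$;
- $l/k$ for a rank $l>k$;
- $\infty$ otherwise.

The uniquely lowest index wins. A truthful rival has index at most $y$ with probability at most $\sigma(y+Ne^{-N})/A$. By (8) and $A\ge N^3$, index $y$ wins with probability at least $c\,e^{-\sigma y}$ for all $y\le N$, where $c=1-o(1)$.

Let $x_0=(1-e^{-\sigma})/\sigma$. Define the nonincreasing function $\chi(y)$ to be $x_0$ on $[0,1]$, $e^{-\sigma y}$ on $(1,N]$, and $0$ beyond. By discarding wins, the publisher allocates each spike with probability exactly $c$ and rank $l$ with probability exactly $c\,\chi(l/k)$. It charges $0.998\,ck/T$.

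Measure utility in units of $c/T$, and put
$$
B(k,k')=\int_0^N\chi(y)\min(k',k/y)\,dy.
$$
By rearrangement, a type of size $k$ that reports size $k'$ obtains at most $B(k,k')+N$ from its ranked segments. Truthful reporting gives it its full spike value and at least $B(k,k)-1$ from its ranked segments. For large $N$,
$$
B(k,k)=k\big(x_0+E_1(\sigma)-o(1)\big)\ge0.9989\,k.
$$
The derivative $\partial B/\partial k'=\int_0^{k/k'}\chi$ is at least $x_0$ for $k'\le k$ and at most $x_0$ for $k'\ge k$. Distinct sizes differ by at least $\eta e^N$. For large $N$, no deviation is profitable:

- *Same class.* The true placement is best, by rearrangement.
- *Larger size.* The gain in value is at most $x_0(k'-k)+N+1$. This is less than the extra payment $0.998(k'-k)$.
- *Same $d$ and $i'<i$.* At least $i-i'$ spikes receive at most $x_0$, which loses at least $(1-x_0)k\ln(k/k')\ge(1-x_0)(k-k')$. The ranked segments lose at least $x_0(k-k')-N-1$. The total exceeds the saving $0.998(k-k')$.
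- *Smaller $d$, or opting out.* Utility is at most the spike value plus $k'/\sigma+N=o(k)$. Truthful utility is at least the spike value plus $0.0009k-1$.

The zero type opts out, and types outside the support choose their best report. The auction is thus BIC and BIR. Its revenue $0.998\,cAZ/T$ tends to $0.7984$, and $(1-e^{-0.8})/0.7984<0.69$. ∎

### B.5 Proof of Theorem 4

**Lower bound.** Use the notation of B.2 with $C_a=\bar\Phi_a$ and $b=0$. Let
$$
X_k=\pi(\lambda(k))+k\lambda(k)=\int_0^\infty\min(n,k)\,dz.
$$
This is nondecreasing in $k$, and (4) gives $\mathrm{MR}_k(\bar\Phi)\ge(1-1/e)X_k$.

Let $G(\rho)=\sum_{a,t}p_t\Pr[v_{at}\ge\rho]$. A uniform price gives $G(\lambda(k)+\rho)\le X_k/\rho$. Take $\lambda^1=\lambda^2=\lambda(1)$ in (7), so that $\tau\le X_1\le X_k$. Since $g_k(r)\le\min(k,\sum_ar_a)$,
$$
\sum_tp_tW_{(k,t)}(\tau)\le\int_0^\tau\min(k,G)\,d\rho\le k\lambda(k)+\int_0^{X_k}\min(k,X_k/\rho)\,d\rho\le(2+\ln k)X_k.
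$$
Also $\pi(\lambda(1))\le X_1\le\sum_k\Delta_kX_k$. Thus (7) yields
$$
0.84\,\mathrm{Rev}^{\rm OPT}\le(3.84+\ln S)\,\frac{e}{e-1}\,\mathrm{Rev}^{\rm IBPA},
$$
which implies the first claim.

**Upper bound.** Take $A=2^NN(N+1)$ i.i.d. advertisers and $S>A$ slots with effects $(1,1/N,\dots,1/N)$. The segments are the elements of $\mathbb Z_{N+1}\times\mathbb Z_A$, all equally likely.

Class $i\in[N]$ has probability $2^{-i-1}$ for $i<N$ and $2^{-N}$ for $i=N$, so $F_i=2^{-i}$. The remaining type is zero. A type of class $i$ draws $(d,h)$ uniformly. It has value $2^iN(N+1)$ on each segment of the *row* $\{d\}\times\mathbb Z_A$, value $2^{i+1}T$ on the *spike* $(d+i,h)$, and zero elsewhere. Weighted by segment probabilities, the row is worth $2^iN$ and the spike $2^{i+1}$. The prior is invariant under translations.

Consider the following auction. Every advertiser whose reported row contains the realized segment gets a low slot. An advertiser that alone reports this segment as its spike may get the top slot. A rival reports the same spike with probability at most $A/T\le1/2$, so the publisher can make the interim probability of the top slot exactly $1/2$. Class $i$ pays $2^i$.

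Truthful reporting gives value $2^{i+1}$ and utility $2^i$. The row and spike together determine the type, and a spike never lies in its own row. A report that matches exactly one of them therefore gives value $2^i$. A report that matches neither gives at most $2^{i+1}/N+2^iN/(2A)\le2^i$. Letting all other types choose their best report or opt out, we obtain a BIC and BIR auction. Hence $\mathrm{Rev}^{\rm OPT}\ge AN/2$.

In every class, the row is uniformly distributed, and so is the spike. Apply (13) with equal rows and $\lambda=0$. Each spike contributes at most $2$ and only the last row contributes, so $\Pi_a(0)\le3N$.

Next apply (13) with equal spikes and $\lambda=A$. The rows contribute nothing because $N(N+1)\le Af_i$, and only the last spike contributes, so $\Pi_a(A)\le2$. With $\phi_a=\bar\Phi_a'(U_a)$,
$$
\mathrm{Rev}^{\rm IBPA}\le\mathbb E\max_a\phi_a+\frac1N\sum_a\mathbb E\,\phi_a\le A+A\,\Pi_a(A)+\frac AN\,\Pi_a(0)\le6A.
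$$
The ratio is at most $12/N$, and it is positive by the lower bound. ∎

### B.6 Proof of Theorem 5

Take any feasible BIC and BIR mechanism for the original instance, with induced menus $(x_a,m_a)$. Split $x_{aj}$ into $K$ bands,
$$
x_{aj}^i=\min\{1,(Kx_{aj}-i+1)^+\},\qquad q_{aj}^i=\mathbb E\,x_{aj}^i\qquad(i\in[K]).
$$
The bands average to $x_{aj}$. Assigning them to the $K$ copies of good $j$ therefore preserves utilities and revenue. Let $\mu_a$ assign the caps $q^i_{aj}$ to the copies under a uniformly random cyclic shift. Then $\mathbb E_{\mu_a}\Phi_a\ge\mathbb E\,m_a$ in the split instance.

Fix a copy of a good $j$ with supply $k$, and fix $r\in[0,1]^A$. Put $g=g_k(r)$ and $s=\sum_ar_a$. The left side of (2) is
$$
\Lambda=\frac1K\sum_{a,i}\min(r_a,q_{aj}^i)\le\sum_a\mathbb E\,x_{aj}\le k.
$$
Since $q_{aj}^i\le\Pr[x_{aj}>(i-1)/K]$, separating the first band gives
$$
\Lambda\le\frac sK+\sum_a\int_0^1\min\big(r_a,\Pr[x_{aj}>z]\big)\,dz\le\frac sK+g.
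$$
For the last step, each integral equals $\mathbb E[x_{aj}\mathbf 1_{E_a}]$, where $E_a$ is an event of probability $r_a$ on which $x_{aj}$ is largest, with ties broken by an independent coin. These events are independent, and at most $k$ advertisers receive the good.

If $s/k\ge\ln(K+1)$, then (4) gives $\Lambda\le k\le(1+1/K)g$. Otherwise (4) gives $s\le(1+s/k)g\le(1+\ln(K+1))g$. In both cases,
$$
\Lambda\le\frac{K+1+\ln(K+1)}K\,g.
$$
Use $\mu_a$ with probability $K/(K+1+\ln(K+1))$ and zero caps otherwise. These lotteries are admissible and retain that fraction of the mechanism's revenue. Taking the supremum over mechanisms completes the proof. ∎
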